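# Stampacchia's Theorem for Systems on Bounded Prox-Regular Sets with a Centre: A Characterization and Exact Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $C$ be a bounded, uniformly $l$-prox-regular subset of a Hilbert space which has a centre; for instance, $C$ may be star-shaped or have diameter less than $2l$. We prove that all strongly monotone Lipschitz systems of variational inequalities over $C$, in any finite number of unknowns, are solvable if and only if the normal cone of $C$ is monotone in an asymptotic sense. If this holds but $C$ is not convex, every deterministic method needs, in the worst case, exponentially many operator evaluations in the number of unknowns, at fixed accuracy and conditioning. We also treat the projection form of the system on an arbitrary uniformly $l$-prox-regular set, with Lipschitz data taking values in a bounded closed convex set within distance $l'<l$ of it. There we find the exact thresholds for approximate solvability and for polynomial evaluation complexity.

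**Keywords:** systems of variational inequalities; prox-regular sets; fixed point problems; measure of noncompactness; oracle complexity

**MSC:** 47H10; 47H08; 47J20; 49J40; 90C60

## 1. Introduction

Let $C$ be a nonempty, closed, convex subset of a real Hilbert space $\mathcal H$. Stampacchia's theorem [1], in its usual nonlinear form, states that for every strongly monotone Lipschitz operator $F$ there is $x\in C$ with

$$\langle F(x),y-x\rangle\ge 0,\quad \forall y\in C. \tag{1}$$

Products of convex sets are convex, so the theorem covers the systems of inequalities studied by Pang [2]. Split versions of these problems were introduced by Censor et al. [3] and by Kazmi [4].

In 2003, Bounkhel et al. [5] considered (1) on uniformly $l$-prox-regular sets. Write $N_C$ for the proximal normal cone. Given $F=(F_1,\dots,F_m)\colon C^m\to\mathcal H^m$, the corresponding system is to find $x\in C^m$ such that

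$$0\in F_i(x)+N_C(x_i),\quad i=1,\dots,m. \tag{2}$$

In 2019, Chen, Pitea and Zhu [6] studied split systems of this kind with $m=2$. They pass from (2) to the projection form

$$x_i=P\psi_i(x),\quad i=1,\dots,m, \tag{3}$$

where $P$ is the projection onto $C$ and each $\psi_i$ takes values within distance $l'<l$ of $C$. Their existence proof applies Banach's principle. It therefore needs $\psi$ to contract enough to offset the Lipschitz constant $l/(l-l')$ of $P$. Stampacchia's theorem has no such restriction. This raises two questions. On which nonconvex sets can the restriction be removed? And can an iterative method still find a solution once it is removed?

We answer both for bounded sets with a *centre* (Definition 2), a class containing the star-shaped sets and the sets of diameter less than $2l$. The answer involves a property that we call *asymptotic convexity* (Definition 3). For strongly monotone Lipschitz systems (2), with $m$ arbitrary, exactly one of the following occurs (Theorems 2 and 4).

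* $C$ is convex. Every system is solvable, to accuracy $\varepsilon$ with $O(\log(m/\varepsilon))$ evaluations when the constants of $F$ are fixed.
* $C$ is asymptotically convex but not convex. Every system is solvable, but for some fixed constants and accuracy, deterministic methods need $2^{cm}$ evaluations.
* $C$ is not asymptotically convex. Some system does not even have approximate solutions.

For (3), we need neither a centre nor boundedness of $C$. Let $\psi\colon C^m\to D^m$ be $q$-Lipschitz, where $D$ is bounded, closed, convex and within distance $l'<l$ of $C$. Let $\Lambda$ be the Lipschitz constant of $P$ on $D$, and $\Lambda_\beta$ its constant for the separation measure of noncompactness. All such systems are approximately solvable exactly when $q\Lambda_\beta\le1$ (Theorem 3). Polynomially many evaluations suffice for a deterministic method exactly when $q\Lambda\le 1$ (Theorem 5). These thresholds are exact for each individual set.

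The characterization depends on having several unknowns. Example 3 gives a set on which every single strongly monotone Lipschitz inequality is solvable, while a system of two is not.

The closest earlier work is as follows. Existence on compact nonconvex sets of nonzero Euler characteristic is known from Ben-El-Mechaiekh and Kryszewski [7]. Our sufficiency proof adapts the methods of Darbo [8] and Nussbaum [9]. Lipschitz maps without approximate fixed points were constructed in [10,11], and exponential lower bounds for Lipschitz maps were proved in [12–14]; see [15] for algorithms slightly beyond the nonexpansive case.

In those negative results, the whole map is designed freely. Here the operator must be strongly monotone, and all expansion has to come from a prescribed set. Our main contribution is a way to extract it. We use the idea of pushing points along a path from [10–12], comparator gadgets in the spirit of [16], and the observation of Phelps [17] that the projection onto a nonconvex set increases some distance.

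## 2. Preliminaries

Products carry the Hilbert norm $\|x\|^2=\sum_i\|x_i\|^2$, and $B(x,\rho)$ is a closed ball. An operator $F$ is $\mu$-strongly monotone if $\langle Fx-Fy,x-y\rangle\ge\mu\|x-y\|^2$, where $\mu>0$. For a system, this refers to the joint operator on $C^m$.

**Definition 1.** [18,19] *A nonempty closed set $C$ is uniformly $l$-prox-regular, $0<l<\infty$, if*

$$\langle v,y-x\rangle\le\frac{\|v\|}{2l}\|y-x\|^2,\quad \forall x,y\in C,\ v\in N_C(x). \tag{4}$$

Throughout, $C$ is such a set and $U(l')=\{a:\operatorname{dist}(a,C)\le l'\}$. The normal cones of $C^m$ are products of those of $C$, so $C^m$ also satisfies (4). We apply $P$ to tuples componentwise.

**Proposition 1.** [18,19] *For $0<l'<l$, the projection $P$ is single-valued and $\frac{l}{l-l'}$-Lipschitz on $U(l')$, and $a-Pa\in N_C(Pa)$. If $v\in N_C(x)$ and $\|v\|<l$, then $P(x+v)=x$.*

A point $x\in C^m$ is an *$\varepsilon$-solution* of (2) if $e_i-F_i(x)\in N_C(x_i)$ for all $i$, with some $\|e_i\|\le\varepsilon$. It is an $\varepsilon$-solution of (3) if $\|x_i-P\psi_i(x)\|\le\varepsilon$ for all $i$.

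**Definition 2.** *A point $x_0\in C$ is a centre of $C$ if there is $\theta\in[0,1)$ such that*

$$\langle v,x_0-x\rangle\le\theta\|v\|\,\|x_0-x\|,\quad\forall x\in C,\ v\in N_C(x).$$

If $C$ is star-shaped about $x_0$, this holds with $\theta=0$. By (4), it also holds if $\sup_{x\in C}\|x-x_0\|<2l$.

**Lemma 1.** *Let $x_0$ be a centre of $C$.*

* *(i) If $x\in C$ and $a-x\in N_C(x)$, then $\|x-x_0\|\le \frac{2}{1-\theta}\|a-x_0\|$.*
* *(ii) If $\rho\ge0$ and $0\le t\le(1-\theta)l/2$, each point of $C\cap B(x_0,\rho+t)$ is within $\frac{2t}{1-\theta}$ of $C\cap B(x_0,\rho)$.*
* *(iii) If $C$ is bounded, it is contractible, and its points are joined to $x_0$ by paths in $U(l/2)$ of uniformly bounded length.*

**Proof.** If $a-x\in N_C(x)$, take the inner product of $x_0-x=(x_0-a)+(a-x)$ with $x_0-x$. This gives

$$\|x-x_0\|\le\|a-x_0\|+\theta\|a-x\|, \tag{5}$$

and (i) follows by the triangle inequality.

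Now let $x\in C$ and $0\le s\le\min\{\|x-x_0\|,l/2\}$. Let $a\in[x,x_0]$ be at distance $s$ from $x$, and put $y=Pa$. Then $\|a-y\|\le s$, and (5) yields

$$\|y-x\|\le2s,\qquad \|y-x_0\|\le\|x-x_0\|-(1-\theta)s.$$

For (ii), take $s=t/(1-\theta)$, or use the point $x_0$ itself if this number exceeds $\|x-x_0\|$.

For (iii), take the largest permitted $s$. The map $x\mapsto y$ is continuous and homotopic to the identity, and a fixed power of it is constantly $x_0$. At each step, the path $[x,a]\cup[a,y]$ lies in $U(l/2)$ and has length at most $l$. □

We write $\lim_{j\ne k}$ for a limit as $j,k\to\infty$ with $j\ne k$. By Ramsey's theorem, every bounded symmetric real array has such a limit along a subsequence. The *spread* of a bounded sequence is $\operatorname{sp}(w)=\lim_{j\ne k}\|w_j-w_k\|$, when the limit exists.

The separation measure of noncompactness $\beta(A)$ of a bounded set is the supremum of the spreads of sequences in $A$. It vanishes exactly on relatively compact sets. It is unchanged by adding finitely many points or by taking the closed convex hull, and a $k$-Lipschitz map multiplies it by at most $k$; see [20].

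For bounded $D\subset U(l')$, let $\Lambda(D)$ be the Lipschitz constant of $P$ on $D$. Let $\Lambda_\beta(D)$ be the least $k\ge0$ such that $\operatorname{sp}(Pw)\le k\operatorname{sp}(w)$ for all sequences in $D$ for which both spreads exist. Squared spreads add over components, so passing to subsequences gives

$$\beta(PA)\le\Lambda_\beta(D)\,\beta(A),\quad A\subset D^m,\ m\ge1. \tag{6}$$

**Definition 3.** *The set $C$ is asymptotically convex if*

$$\lim_{j\ne k}\langle v_j-v_k,z_j-z_k\rangle\ge0$$

*for all bounded sequences $z_k\in C$, $v_k\in N_C(z_k)$ for which the limit exists.*

Convex sets and compact sets have this property, and it passes from $C$ to $C^m$ by taking subsequences. It also holds for a split set $C=K\cap A^{-1}(Q)$ with $K$ convex and $A$ compact and linear, provided each $v\in N_C(x)$ has the form $n+A^*y$ with $n\in N_K(x)$ and $\|y\|\le\mathrm{const}\,\|v\|$. Indeed, $N_K$ is monotone, and the terms $A^*y_k$ converge along a subsequence.

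**Lemma 2.** *A bounded $C$ is asymptotically convex if and only if $\Lambda_\beta(U(l/2))\le1$.*

**Proof.** Let $v_k\in N_C(z_k)$ be bounded and $w_k=z_k+\tau v_k$. Along a subsequence independent of $\tau$,

$$\operatorname{sp}(w)^2=\operatorname{sp}(z)^2+2\tau\lim_{j\ne k}\langle v_j-v_k,z_j-z_k\rangle+\tau^2\operatorname{sp}(v)^2.$$

Taking $z_k=Pw_k$ and $\tau=1$ proves the direct implication. If the middle limit is negative, a small $\tau>0$ gives $w_k\in U(l/2)$, $Pw_k=z_k$ and $\operatorname{sp}(w)<\operatorname{sp}(z)$. □

We use Kirszbraun's theorem: a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant [21]. We also need the next two results. Homology is singular, with rational coefficients.

**Proposition 2.** [22] *Let $S$ be a continuous self-map of an absolute neighbourhood retract $W$, with values in a compact subset of $W$. Then $H_*(W)/\bigcup_n\ker S_*^n$ is finite-dimensional. If the alternating sum of the traces induced by $S_*$ on this quotient is nonzero, $S$ has a fixed point.*

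**Proposition 3.** ([13]; see also the proof of Theorem 5.1 in [14].) *There are absolute constants $L_*,c_*>0$ and $\eta_*\in(0,1]$ with the following property for all large $d$. A deterministic algorithm which finds $p$ with $\|g(p)-p\|\le\eta_*\sqrt d$ for every $L_*$-Lipschitz map $g\colon[-1,1]^d\to[-1,1]^d$ needs at least $2^{c_*d}$ evaluations of $g$ in the worst case. The norms are Euclidean.*

## 3. Systems of Nonconvex Variational Inequalities

We begin with existence, for which no centre is needed.

**Theorem 1.** *Let $C$ be bounded, uniformly prox-regular and asymptotically convex. Then $H_*(C)$ is finite-dimensional. If the Euler characteristic $\chi(C)$ is nonzero, system (2) has a solution for every $m$ and every strongly monotone Lipschitz $F$.*

**Proof.** First let $m=1$, and let $F$ be strongly monotone and Lipschitz (the identity will do for the first assertion). Choose $\lambda>0$ so that $I-\lambda F$ is $k$-Lipschitz with $k<1$, and $\lambda\|F\|\le l/2$ on $C$. The map $T=P(I-\lambda F)\colon C\to C$ is homotopic to the identity, by letting $\lambda$ decrease to $0$. Lemma 2 and (6) give $\beta(TA)\le k\beta(A)$. Hence there are $n\ge1$ and a finite set $A_0\subset C$ with $\operatorname{dist}(T^nx,A_0)<l/2$ for all $x\in C$.

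Let $O=\{a:\operatorname{dist}(a,C)<l/2\}$. Let $K$ be the smallest closed convex set containing $A_0$ such that $TP(K\cap O)\subset K$. It lies in $\overline{\operatorname{conv}}\,C$, and minimality gives

$$K=\overline{\operatorname{conv}}\big(A_0\cup TP(K\cap O)\big).$$

Thus $\beta(K)\le k\beta(K)$, so $K$ is compact. The set $W=K\cap O$ is open in a convex set, hence is an absolute neighbourhood retract. The map $S=TP$ sends $W$ into its compact subset $K\cap C$.

Put $i=P|_W\colon W\to C$ and $j=P_KT^n\colon C\to W$, where $P_K$ projects onto $K$. Projecting the segments $[T^nx,jx]$ onto $C$ shows that $ij$ is homotopic to $T^n$, hence to the identity. So $i_*$ is onto. Moreover, $iS=Ti$ and $ji=S^n$. It follows that

$$i_*S_*=i_*,\qquad \ker i_*=\bigcup_r\ker S_*^r.$$

The quotient in Proposition 2 is therefore $H_*(C)$, and $S_*$ induces the identity on it. This proves the first assertion. If $\chi(C)\ne0$, then $S$ has a fixed point $x$. It lies in $C$ and satisfies $Tx=x$, so $-F(x)\in N_C(x)$.

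For general $m$, apply this to $C^m$, using $\chi(C^m)=\chi(C)^m$. □

The converse needs three lemmas. The first shows that one expanded pair of points lets auxiliary unknowns impose finitely many scalar equations with an arbitrarily large Lipschitz constant. We consider maps $\Psi\colon\mathcal H^m\times[-1,1]^d\to\mathcal H^m$ and $g\colon\mathcal H^m\times[-1,1]^d\to[-1,1]^d$ satisfying

$$\begin{aligned}\|\Psi(x,p)-\Psi(x',p')\|&\le q'\|x-x'\|+L\|p-p'\|,\\ \|g(x,p)-g(x',p')\|&\le L\|x-x'\|+L\|p-p'\|.\end{aligned} \tag{7}$$

**Lemma 3.** *Let $0<q'<q$, and let $R\colon[a_0,a_1]\to\mathcal H$ be Lipschitz on a segment of $\mathcal H$, with $q'\|Ra_1-Ra_0\|>\|a_1-a_0\|$. Given $L>0$ and $\eta\in(0,1]$, there are $J\in\mathbb N$ and $\varepsilon_0>0$ with the following property. For all $m\ge0$, $d\ge1$ and $\Psi,g$ satisfying (7), there are maps $\pi\colon\mathcal H^{dJ}\to[-1,1]^d$ and $\Theta\colon\mathcal H^{m}\times\mathcal H^{dJ}\to[a_0,a_1]^{dJ}$ such that:*

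* *(i) $\psi(x,y)=(\Psi(x,\pi y),\Theta(x,y))$ is $q$-Lipschitz;*
* *(ii) if $\|y_r-R\Theta_r(x,y)\|\le\varepsilon_0$ for every component $r$, then $\|g(x,\pi y)-\pi y\|_\infty\le\eta$;*
* *(iii) $\pi$ is independent of $\Psi$ and $g$, and $\Theta(x,y)$ is a fixed function of $y$ and $g(x,\pi y)$.*

**Proof.** Let $u$ and $e$ be the unit vectors along $a_1-a_0$ and $Ra_1-Ra_0$. The Lipschitz function $s\mapsto q'\langle e,R(a_0+su)\rangle$ has mean slope greater than $1$. It therefore has derivative greater than $1$ at some interior point. So there are $a_*$, $s_0>0$ and $\gamma>1$ with $a_*\pm s_0u\in[a_0,a_1]$ and

$$\frac{q'\langle e,R(a_*+su)-Ra_*\rangle}{s}\ge\gamma,\quad 0<|s|\le s_0. \tag{8}$$

Let $\varphi(z)$ be the truncation of $q'\langle e,z-Ra_*\rangle$ to $[-s_0,s_0]$. This function is $q'$-Lipschitz.

Take $J=Mn$, with $M,n$ chosen below. Index the components of $y$ by $(j,b,k)$, where $j\le d$, $b\le M$ and $k\le n$. For a parameter $0<\alpha\le s_0/2$, define

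$$\pi_jy=\frac1{Ms_0}\sum_{b=1}^M\varphi(y_{j,b,n}),\qquad \Theta_{j,b,k}(x,y)=a_*+s_{j,b,k}\,u,$$

where

$$s_{j,b,1}=\alpha\big(g_j(x,\pi y)-\pi_jy\big),\qquad s_{j,b,k+1}=\varphi(y_{j,b,k}),\quad 1\le k\le n.$$

Property (iii) is clear.

The map $\pi$ is $\ell$-Lipschitz, with $\ell=q'/(s_0\sqrt M)$. Consider two points $(x,y)$ and $(x',y')$ at distance $\Delta$. Split $\psi$ into $\Psi$, the part of $\Theta$ with $k\ge2$, and the part with $k=1$. These three parts change by at most

$$q'\|x-x'\|+L\ell\Delta,\qquad q'\|y-y'\|,\qquad \alpha\sqrt M(L+L\ell+\ell)\Delta,$$

respectively. Thus $\psi$ has Lipschitz constant at most $q'+L\ell+\alpha\sqrt M(L+L\ell+\ell)$. Choosing $M$ large and then $\alpha$ small gives (i).

Put $\varepsilon_0=(\gamma-1)\alpha\eta/(2q')$ and take $n\ge s_0/(q'\varepsilon_0)$. Under the hypothesis of (ii), suppose that $g_j(x,\pi y)-\pi_jy>\eta$. Then $s_{j,b,1}>\alpha\eta$ for each $b$. By (8) and induction, all $s_{j,b,k}$ are at least $\alpha\eta$, and

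$$s_{j,b,k+1}\ge\min\{s_0,\gamma s_{j,b,k}-q'\varepsilon_0\}\ge\min\{s_0,s_{j,b,k}+q'\varepsilon_0\}.$$

Hence $s_{j,b,n+1}=s_0$ for each $b$, so $\pi_jy=1$. This contradicts $g_j\le1$. The opposite sign is symmetric. □

A normal cone inclusion can have solutions other than the nearest point. The next lemma provides a map $R$ for which no such solutions interfere.

**Lemma 4.** *Let $C$ be bounded and nonconvex, with a centre. There are a monotone Lipschitz map $G\colon\mathcal H\to\mathcal H$, a $2$-Lipschitz map $R\colon\mathcal H\to\mathcal H$, points $a_0,a_1$ and $\delta>0$ such that $\|Ra_1-Ra_0\|>\|a_1-a_0\|$ and*

$$x\in C,\quad\operatorname{dist}(a,[a_0,a_1])\le\delta,\quad a-x-Gx\in N_C(x)\quad\Longrightarrow\quad x=Ra.$$

**Proof.** Let the centre be $0$. Put $\sigma=\sqrt{1-\theta^2}$, $b=\sigma l/2$ and $\delta=(1-\theta)b/18$. Increasing a radius from $0$ in steps of $(1-\theta)\delta/2$, we find $\rho\ge0$ such that

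$$Y=C\cap B(0,\rho)\ \text{ is convex},\qquad Y'=C\cap B\big(0,\rho+(1-\theta)\delta/2\big)\ \text{ is not}.$$

By Lemma 1(ii), the set $Y'$, and hence its convex hull, lies within $\delta$ of $Y$.

Choose two points of $Y'$ whose midpoint $a_1$ is outside $C$. Put $z=Pa_1$ and $v=a_1-z$, so that $0<\|v\|\le\delta$. One of the two points, which we call $a_0$, satisfies $\langle v,a_0-z\rangle\ge\|v\|^2$. Therefore

$$\|a_1-a_0\|^2\le\|z-a_0\|^2-\|v\|^2. \tag{9}$$

Let $B=B(0,\rho+2\delta)$ and $G=K(I-P_B)$, where $K=(\operatorname{diam}C+2\delta)/(\sigma\delta)$. Let $\Sigma$ consist of the pairs $(a,x)$ with $x\in C$, $\operatorname{dist}(a,Y)\le2\delta$ and $n:=a-x-Gx\in N_C(x)$. Since $a_0,z\in B$, it contains $(a_0,a_0)$ and $(a_1,z)$.

Take $(a,x)\in\Sigma$. As $Gx$ is a nonnegative multiple of $x$, Definition 2 gives $\langle n,Gx\rangle\ge-\theta\|n\|\|Gx\|$. Consequently,

$$\sigma\max\{\|n\|,\|Gx\|\}\le\|a-x\|\le\operatorname{diam}C+2\delta. \tag{10}$$

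Thus $\|x\|\le\rho+3\delta$, and $\operatorname{dist}(x,Y)\le b/3$ by Lemma 1(ii). Since $Y$ is convex, all of $[x,a]$ lies within $b/3$ of $Y$.

For $y\in Y$ we have $\langle Gx,y-x\rangle\le0$. So (4) and (10) give

$$\langle a-x,y-x\rangle\le\frac{\|a-x\|}{4b}\|y-x\|^2.$$

Suppose $\|a-x\|\ge b$. Choose $y\in Y$ within $b/3$ of the point of $[x,a]$ at distance $b$ from $x$. The last inequality then gives $2b/3\le4b/9$, which is false. Hence $\|a-x\|<b$, and $\|n\|\le l/2$ by (10).

For two pairs in $\Sigma$, inequality (4) and the monotonicity of $G$ now yield

$$\langle a-a',x-x'\rangle\ge\tfrac12\|x-x'\|^2.$$

So $\Sigma$ is the graph of a $2$-Lipschitz map. Its Kirszbraun extension $R$ has the required properties, by (9). □

The third lemma is the main construction. Expansion is assumed only on a discrete sequence, and it may fail on every path between its terms. We overcome this by moving many unknowns, one at a time.

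**Lemma 5.** *Let $0<l'<l''<l$, and let $\omega\colon[0,\infty)\to U(l')$ be bounded and Lipschitz. Put $w_k=\omega(k)$ and $z_k=Pw_k$. Suppose that positive numbers $a,b,q'$ satisfy $a<q'b$ and*

$$\|w_j-w_k\|\le a,\qquad\|z_j-z_k\|\ge b,\qquad\|z_k-z_0\|\ge b/2$$

*for all distinct $j,k\ge1$. Let $\Omega$ be the closed convex hull of the range of $\omega$.*

*Then there are $m\in\mathbb N$, constants $L,\gamma>0$, and maps $\Psi,g$ satisfying (7) with $d=5$, such that $\Psi$ takes values in $\Omega^m$ and the following holds. Whenever $\|g(x,p)-p\|\le\gamma$, there is $\zeta\in U(l')^m$ with*

$$\|\Psi(x,p)-\zeta\|\le L\|g(x,p)-p\|,\qquad\|x-P\zeta\|\ge\gamma, \tag{11}$$

*and*

$$\zeta=(w_0,\dots,w_0)\quad\text{or}\quad\max_i\|\zeta_i-x_i\|\le l''. \tag{12}$$

**Proof.** Write $[t]$ for the truncation of $t$ to $[0,1]$.

*Step 1: a curve.* Fix $q''\in(a/b,q')$ and choose $m\ge3$ such that

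$$\sqrt{ma^2+2(\operatorname{diam}\Omega)^2}\le q''\big(b\sqrt{m-2}-2\big).$$

For integers $k\ge0$ and $0\le\sigma<1$, put $W_i(k+\sigma)=\omega(k+[m\sigma-i+1])$, $i=1,\dots,m$. Define

$$Z(t)=PW(t),\qquad c(t)=\min\{t,1\}(\cos t,\sin t),\qquad\Gamma(t)=(Z(t),c(t)).$$

Extend these curves to $t<0$ by their values at $0$. They are bounded and Lipschitz. Let $L_0$ be a Lipschitz constant of $\Gamma$, which takes values in $X=\mathcal H^m\times\mathbb R^2$.

At time $k+\sigma$, all components of $W$ except at most one equal $w_k$ or $w_{k+1}$. So if $s\ge0$ and $t\ge s+2$, at least $m-2$ components pass from some $w_j$ at time $s$ to some $w_k$ with $k>j$ at time $t$. Hence $\|Z(t)-Z(s)\|\ge b/2$, and the choice of $m$ gives

$$\|W(t)-W(s)\|\le q''\big(\|Z(t)-Z(s)\|-2\big),\quad s\ge1,\ t\ge s+2. \tag{13}$$

For nearby times we have

$$\|c(t)-\nu c(s)\|\ge(t-s)/2,\quad 0\le s\le t\le s+2,\ \ 0\le\nu\le1. \tag{14}$$

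For $t\le1$, this follows by comparing norms. For $t\ge1$, the distance from $c(t)$ to the ray of angle $s$ is $\sin\min\{t-s,\pi/2\}\ge(t-s)/2$. With $\kappa=\min\{1,b\}/2$, we conclude that

$$\|\Gamma(t)-\Gamma(s)\|\ge\kappa\min\{|t-s|,1\},\quad s,t\ge0. \tag{15}$$

*Step 2: a time function.* Put $K_0=1+2L_0/\kappa$. Choose $\tau\in(0,1]$ and then $\rho>0$ so that

$$20\rho<\kappa,\qquad12K_0\rho\le\kappa\tau,\qquad L_0\tau+3K_0\rho\le\min\{1,l''-l'\}.$$

Let $\delta(\xi)$ be the distance from $\xi\in X$ to the curve $\Gamma$, and let $O=\{\xi:\delta(\xi)<3\rho\}$. For $\xi\in O$, call $t\ge0$ admissible if $\|\xi-\Gamma(t)\|<\kappa/2$, and set

$$t(\xi)=\inf\Big\{t+\tfrac2\kappa\|\xi-\Gamma(t)\|:\ t\text{ admissible}\Big\}.$$

By (15), admissible $t,t'$ satisfy $|t-t'|\le\|\Gamma(t)-\Gamma(t')\|/\kappa<1$. So $\delta(\xi)$ is attained at an admissible $t_0$. The expression under the infimum is at least $t_0+(\|\xi-\Gamma(t)\|-\delta(\xi))/\kappa$, and it equals $t_0+2\delta(\xi)/\kappa$ at $t_0$.

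Thus $0\le t(\xi)-t_0\le2\delta(\xi)/\kappa$, and only parameters with $\|\xi-\Gamma(t)\|\le3\delta(\xi)$ matter in the infimum. These remain admissible when $\xi$ moves by at most $\rho$. Hence, for $\xi,\xi'\in O$ with $\|\xi-\xi'\|\le\rho$,

$$\|\xi-\Gamma(t(\xi))\|\le K_0\delta(\xi),\qquad|t(\xi)-t(\xi')|\le\tfrac2\kappa\|\xi-\xi'\|. \tag{16}$$

Define $\nu(\xi)=[3-\delta(\xi)/\rho]$ on $X$, and $s(\xi)=t(\xi)+\tau\max\{1-\delta(\xi)/\rho,-1\}$ on $O$. Then $s(\xi)\ge-1$ and

$$\|\xi-\Gamma(s(\xi))\|\le\min\{1,l''-l'\},\quad\xi\in O. \tag{17}$$

Let $E(s)=(\cos s,\sin s,\frac12\min\{s,2\})$. With $\nu=\nu(\xi)$ and $s=s(\xi)$, put

$$f(\xi)=W(0)+\nu\,(W(s)-W(0)),\qquad f_0(\xi)=\nu\,c(s),\qquad h(\xi)=\nu\,E(s).$$

Terms with the factor $\nu$ are taken to be zero outside $O$. These maps are Lipschitz on $X$. Indeed, they are bounded, (16) applies to nearby points of $O$, and $\nu$ is Lipschitz and vanishes outside $O$.

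*Step 3: displacement.* Let $\xi=(x,u)$ satisfy $\|u-f_0(\xi)\|\le\rho/4$. We claim that $\zeta=f(\xi)$ lies in $U(l')^m$, satisfies (12), and has $\|x-P\zeta\|\ge\rho/4$. Write $\delta,t,s$ for the values at $\xi$. There are three cases.

(a) Suppose $2\rho<\delta<3\rho$ and $t>\tau$. Then $s=t-\tau$. By (14) and (16), $\|u-f_0(\xi)\|\ge\tau/2-3K_0\rho>\rho$. So this case cannot occur.

(b) Suppose $\delta\ge3\rho$, or $2\rho<\delta<3\rho$ and $t\le\tau$. Then $\zeta=W(0)$, $f_0(\xi)=c(0)$ and $\|\xi-\Gamma(0)\|\ge2\rho$.

(c) Suppose $\delta\le2\rho$. Then $\zeta=W(s)$ and $f_0(\xi)=c(s)$, and (17) gives $\|\zeta_i-x_i\|\le l''$ for all $i$. Moreover, $\|\xi-\Gamma(s)\|\ge\rho/2$. This is clear if $\delta\ge\rho/2$. Otherwise $s-t\ge\tau/2$, and (15) and (16) give $\|\xi-\Gamma(s)\|\ge\kappa\tau/2-K_0\rho/2\ge\rho$.

In cases (b) and (c) we have $\|(x,u)-(P\zeta,f_0(\xi))\|\ge\rho/2$, which proves the claim.

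*Step 4: extension.* We show that, for some constant $K>0$ and all $\xi=(x,u)$, $\xi'=(x',u')$,

$$\|f(\xi)-f(\xi')\|\le q''\|x-x'\|+K\Delta,\qquad\Delta:=\|h(\xi)-h(\xi')\|. \tag{18}$$

Primes denote values at $\xi'$, and we may assume $\nu\le\nu'$. The first two coordinates of $h$ give $\nu'-\nu\le\Delta$. Since $W$ is bounded, this settles the case $\nu=0$. If $\nu>0$, it remains to bound $\nu\|W(s)-W(s')\|$, and we have $\nu\|E(s)-E(s')\|\le3\Delta$.

If $|s-s'|\le3$, then $|s-s'|\le2\|E(s)-E(s')\|$. If $|s-s'|>3$ and $\min\{s,s'\}<1$, then $\max\{s,s'\}>2$, so $\|E(s)-E(s')\|\ge1/2$. In both cases $\|W(s)-W(s')\|$ is at most a constant times $\|E(s)-E(s')\|$. In the remaining case, (13) and (17) give $\|W(s)-W(s')\|\le q''\|x-x'\|$. This proves (18).

Put $K'=K/\sqrt{q'^2-q''^2}$. By (18) and the Cauchy–Schwarz inequality, the assignment $(x,K'h(x,u))\mapsto f(x,u)$ is well defined and $q'$-Lipschitz. Extend it by Kirszbraun's theorem and compose with the projection onto $\Omega^m$. We obtain a $q'$-Lipschitz map $\Phi\colon\mathcal H^m\times\mathbb R^3\to\Omega^m$ with $\Phi(x,K'h(x,u))=f(x,u)$.

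For $p=(u,v)\in[-1,1]^2\times[-1,1]^3$, set

$$\Psi(x,p)=\Phi(x,K'v),\qquad g(x,p)=(f_0(x,u),h(x,u)).$$

Then (7) holds for large $L$, and $\|\Psi(x,p)-f(x,u)\|\le q'K'\|v-h(x,u)\|$. Step 3 completes the proof, with $\gamma=\rho/4$. □

We can now prove the main result.

**Theorem 2.** *Let $C$ be a bounded, uniformly prox-regular set with a centre. The following are equivalent:*

* *(i) $C$ is asymptotically convex;*
* *(ii) for every $m$ and every strongly monotone Lipschitz $F\colon C^m\to\mathcal H^m$, system (2) has a solution;*
* *(iii) every such system has an $\varepsilon$-solution for every $\varepsilon>0$.*

**Proof.** By Lemma 1(iii), $\chi(C)=1$. So (i) implies (ii) by Theorem 1, and clearly (ii) implies (iii).

Suppose that (i) fails, and let $x_0$ be the centre. By Lemma 2, there are $w_k\in U(l/2)$, $k\ge1$, and $0<a<b$ such that $\|w_j-w_k\|\le a$ and $\|Pw_j-Pw_k\|\ge b$ for $j\ne k$. After deleting at most one term, we also have $\|Pw_k-x_0\|\ge b/2$. Put $w_0=x_0$.

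By Lemma 1(iii), consecutive points $w_k$ are joined in $U(l/2)$ by paths of uniformly bounded length. Traversing each in unit time gives a curve $\omega$ as in Lemma 5, with $l'=l/2$. We take $l''=3l/4$.

Since $C$ is not convex, Lemma 4 provides $G,R,a_0,a_1,\delta$. Choose $q'<q<1$ with $a<q'b$ and $q'\|Ra_1-Ra_0\|>\|a_1-a_0\|$. Lemma 5 provides $m,L,\gamma,\Psi,g$. Choose $\eta\in(0,1]$ so small that, with $\eta'=(3L+1)\eta$,

$$3\eta\le\gamma,\qquad\eta'\le l/8,\qquad\frac{8\sqrt m\,\eta'}{1-\theta}<\gamma.$$

Apply Lemma 3 with $d=5$, and define on $\mathcal H^{m+5J}$

$$F(x,y)=(x,y)-\psi(x,y)+(0,Gy_1,\dots,Gy_{5J}). \tag{19}$$

This operator is Lipschitz and $(1-q)$-strongly monotone.

Suppose that $(x,y)$ is an $\varepsilon$-solution, where $\varepsilon=\min\{\delta,\varepsilon_0/2,\eta\}$. By Lemma 4, $y_r=R(\Theta_r(x,y)+e_r)$ with $\|e_r\|\le\varepsilon$. So Lemma 3(ii) applies, and $p=\pi y$ satisfies $\|g(x,p)-p\|\le\sqrt5\,\eta\le3\eta$.

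Let $\zeta$ be given by Lemma 5. The first $m$ inclusions and (11) provide points $\tilde\zeta_i$ with

$$\tilde\zeta_i-x_i\in N_C(x_i),\qquad\|\tilde\zeta_i-\zeta_i\|\le\eta'.$$

In the first alternative of (12), Lemma 1(i) gives $\|x_i-P\zeta_i\|\le2\eta'/(1-\theta)$. In the second, $\|\tilde\zeta_i-x_i\|\le7l/8$, so Proposition 1 gives $x_i=P\tilde\zeta_i$ and $\|x_i-P\zeta_i\|\le8\eta'$. Either way $\|x-P\zeta\|<\gamma$, contradicting (11). Thus (iii) fails. □

For the projection form, the same lemmas give the exact threshold.

**Theorem 3.** *Let $C$ be any uniformly $l$-prox-regular set, let $0<l'<l$, and let $D\subset U(l')$ be nonempty, bounded, closed and convex. For $q>0$, consider the systems (3) with $m\ge1$ and $q$-Lipschitz $\psi\colon C^m\to D^m$.*

* *(i) If $q\Lambda_\beta(D)<1$, each system has a solution.*
* *(ii) If $q\Lambda_\beta(D)=1$, each system has an $\varepsilon$-solution for every $\varepsilon>0$.*
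* *(iii) If $q\Lambda_\beta(D)>1$, there are $\varepsilon>0$ and a system with no $\varepsilon$-solution.*

**Proof.** (i) By (6), the continuous self-map $\psi P$ of $D^m$ reduces $\beta$ by a fixed factor less than $1$. Darbo's theorem [8,20] gives a fixed point $w$, and $Pw$ solves (3).

(ii) Apply (i) to $(1-t)\psi+tw$, with $w\in D^m$ fixed and $t\in(0,1)$. The resulting point is a $t\Lambda(D)\operatorname{diam}D$-solution of the original system.

(iii) There is a sequence in $D$ with $\operatorname{sp}(w)<q\operatorname{sp}(Pw)$. Passing to a tail $(w_k)_{k\ge0}$, we find $q'<q$ and $0<a<q'b$ with $\|w_j-w_k\|\le a$ and $\|Pw_j-Pw_k\|\ge b$ for $j\ne k$. Apply Lemma 5 to the piecewise affine curve through these points, with any $l''\in(l',l)$. Note that $\Omega\subset D$.

Next apply Lemma 3 with $R=P$ on $[w_1,w_2]$ and a small $\eta\le\gamma/3$. The resulting $\psi$ is $q$-Lipschitz, with values in $D^{m+5J}$. If $(x,y)$ were a $\min\{\varepsilon_0,\eta\}$-solution, Lemma 3(ii) and (11) would give

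$$\gamma\le\|x-P\zeta\|\le\sqrt m\,\eta+\frac{3Ll}{l-l'}\,\eta.$$

The numbers $m,L,\gamma$ were fixed before $\eta$, so this is false for small $\eta$. □

## 4. Iterative Algorithms

An algorithm knows the sets involved and obtains information about $F$ or $\psi$ by evaluating it at points of $C^m$. We count only these evaluations. Projections and all other computations are free, so the lower bounds cover every deterministic projection, Mann or extragradient scheme.

**Theorem 4.** *Let $C$ be a bounded, uniformly prox-regular, asymptotically convex set with a centre.*

* *(i) If $C$ is convex and $\mu,L$ are fixed, then $O(\log(2+m/\varepsilon))$ evaluations suffice to find an $\varepsilon$-solution of (2) for every $\mu$-strongly monotone, $L$-Lipschitz $F$.*
* *(ii) If $C$ is not convex, there are $\mu,L,\varepsilon,c>0$, depending only on $C$, such that for all large $m$ every deterministic algorithm for this task needs at least $2^{cm}$ evaluations in the worst case.*

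**Proof.** (i) This part is classical. Take $\lambda=\mu/L^2$ and $x^{n+1}=P(x^n-\lambda Fx^n)$. The vector

$$e=(x^n-x^{n+1})/\lambda+Fx^{n+1}-Fx^n$$

satisfies $e-Fx^{n+1}\in N_{C^m}(x^{n+1})$ and $\|e\|\le(\lambda^{-1}+L)(1-\mu^2/L^2)^{n/2}\sqrt m\operatorname{diam}C$.

(ii) Take $G,R,a_0,a_1,\delta$ from Lemma 4, and choose $q'<q<1$ as Lemma 3 requires. Apply that lemma with no variables $x$ and with the constants $L_*,\eta_*$ of Proposition 3. The resulting $J$ and $\varepsilon_0$ depend only on $C$.

Given $m$, let $d=\lfloor m/J\rfloor$. To an $L_*$-Lipschitz self-map $g$ of $[-1,1]^d$, associate

$$F_r(y)=y_r-\Theta_r(y_1,\dots,y_{dJ})+Gy_r\quad(r\le dJ),\qquad F_r(y)=y_r\quad(dJ<r\le m).$$

This operator is $(1-q)$-strongly monotone, and its Lipschitz constant is at most $2+\operatorname{Lip}G$. By Lemma 3(iii), one evaluation of $F$ needs one evaluation of $g$.

Let $y$ be an $\varepsilon$-solution, with $\varepsilon=\min\{\delta,\varepsilon_0/2\}$. By Lemmas 4 and 3(ii), $p=\pi(y_1,\dots,y_{dJ})$ satisfies $\|g(p)-p\|\le\eta_*\sqrt d$. Proposition 3 gives the lower bound $2^{c_*\lfloor m/J\rfloor}$. □

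**Theorem 5.** *Let $C$, $D$, $q$ and the class of systems (3) be as in Theorem 3.*

* *(i) If $q\Lambda(D)\le1$, each system has a solution, and $O(1+m/\varepsilon^2)$ evaluations suffice to find an $\varepsilon$-solution.*
* *(ii) If $q\Lambda(D)>1$, there are $\varepsilon,c>0$ such that, for all large $m$, every deterministic algorithm that finds an $\varepsilon$-solution of each solvable system needs at least $2^{cm}$ evaluations in the worst case.*

**Proof.** (i) The map $S=\psi P$ is a nonexpansive self-map of $D^m$, so it has a fixed point $w$ by Browder's theorem [22]. The iteration $w^{n+1}=(w^n+Sw^n)/2$ satisfies

$$\|w^{n+1}-w\|^2\le\|w^n-w\|^2-\tfrac14\|w^n-Sw^n\|^2.$$

So one of its first $k$ iterates has $\|w^n-Sw^n\|^2\le4m(\operatorname{diam}D)^2/k$. The point $x=Pw^n$ satisfies $\|x-P\psi(x)\|\le\Lambda(D)\|w^n-Sw^n\|$.

(ii) Choose $a_0,a_1\in D$ and $q'<q$ with $q'\|Pa_1-Pa_0\|>\|a_1-a_0\|$. Repeat the reduction in Theorem 4(ii) with $R=P$, $\psi=\Theta$ and $\varepsilon=\varepsilon_0$. For the remaining unknowns, put $\psi_r=a_0$. These systems are solvable by Brouwer's theorem, since $\psi P$ maps $[a_0,a_1]^m$ into itself. □

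## 5. Examples

**Example 1.** Let $C$ be the sphere of radius $l$ about the origin in $\ell^2$, and let $0<l'<l$. Let $D$ be the closed ball of radius $l'$ about a point of $C$. For an interior point $a$ of $D$, consider the points $a+te_k$, with $t>0$ small and $(e_k)$ orthonormal and orthogonal to $a$. The projection multiplies their mutual distances by $l/\sqrt{\|a\|^2+t^2}$. Hence

$$\Lambda_\beta(D)=\Lambda(D)=\frac{l}{l-l'}.$$

On this set, the factor used in [6] is exactly the threshold for solvability of all systems (3).

**Example 2.** The centre cannot simply be omitted from Theorem 2. The unit circle in $\mathbb R^2$ is asymptotically convex, but the strongly monotone operator $F(s,t)=(s-t,s+t)$ gives no solution on it. Conversely, add a distant isolated point to any bounded uniformly prox-regular set. The normal cone at that point is $\mathcal H$, so every system becomes solvable.

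**Example 3.** Single inequalities do not detect asymptotic convexity. Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$, let $B$ be its closed unit ball, and let $r=1/10$. For $k\ge1$, let $\Pi_k$ be the orthogonal projection onto $\operatorname{span}\{e_0,e_k\}$, and put

$$u_k=\frac{e_0+e_k}{\sqrt2},\qquad O_k=\{x:\|\Pi_kx-u_k\|<r\},\qquad C=B\setminus\bigcup_kO_k.$$

Points of $B\cap\overline{O_k}$ are within $\sqrt{2r}<1/2$ of $u_k$, and $\|u_j-u_k\|=1$ for $j\ne k$. So these sets are uniformly separated.

*The set is prox-regular and has a centre.* Near each point, $C$ is defined by at most two smooth constraints. Their outer unit normals are $x$ and $n=(u_k-\Pi_kx)/r$. When the second constraint is active,

$$\langle n,x\rangle=\frac{1-\|\Pi_kx\|^2-r^2}{2r}\ge-\frac r2,\qquad\langle n,y-x\rangle\le\frac{\|y-x\|^2}{2r}\quad(y\in C).$$

The active normals are thus positively independent. Hence every normal has the form $v=\alpha x+\gamma n$ with $\alpha,\gamma\ge0$, where only active constraints contribute, and $\gamma\le2\|v\|$. It follows that $C$ is $r/2$-prox-regular and that $0$ is a centre, with $\theta=2r$.

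*Some system is unsolvable.* Put $v_k=(4e_0-3e_k)/5$ and $z_k=u_k-rv_k$. Then $z_k\in C$, $v_k\in N_C(z_k)$, and

$$\langle v_j-v_k,z_j-z_k\rangle=-\frac65\Big(\frac1{\sqrt2}+\frac{3r}5\Big)<0,\quad j\ne k.$$

So $C$ is not asymptotically convex, and Theorem 2 applies.

*Every single inequality is solvable.* Let $F\colon C\to\ell^2$ be strongly monotone and Lipschitz. Applying Kirszbraun's theorem to a contraction $I-\lambda F$, extend $F$ to $\ell^2$ with both properties. Let $x^*$ be the unique solution of (1) on $B$. If $x^*\in C$, it solves the problem on $C$.

Otherwise $x^*\in O_k$ for some $k$. As above, $C'=B\setminus O_k$ is prox-regular and has a centre. It is asymptotically convex, because the terms $\alpha x$ are normals to $B$ and the terms $\gamma n$ lie in a fixed plane. So there is a solution $y$ on $C'$. If $y\in O_j$ for some $j\ne k$, then $C'$ coincides with $B$ near $y$. This forces $y=x^*\in O_k$, which is impossible. Hence $y\in C\subset C'$, and $y$ solves the problem on $C$.

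Finally, an unsolvable system stays unsolvable when independent unknowns are added. Let $j$ be least such that some strongly monotone Lipschitz system on $C^{2^j}$ is unsolvable. Then $j\ge1$, and $Q=C^{2^{j-1}}$ is bounded and uniformly prox-regular. Every strongly monotone Lipschitz inequality on $Q$ has a solution, while some such system on $Q\times Q$ has none.

## 6. Conclusions

Among bounded uniformly prox-regular sets with a centre, the existence part of Stampacchia's theorem holds for all finite systems exactly on the asymptotically convex ones. Deterministic solution with polynomially many evaluations, for all fixed constants and accuracies, is possible exactly on the convex ones. For projection systems with values in a bounded closed convex subset of $U(l')$, $l'<l$, the corresponding thresholds are $q\Lambda_\beta=1$ and $q\Lambda=1$. A solution of a split system must solve its first subsystem, so the negative results also limit split formulations. The existence results concern that subsystem only.

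We have not characterized solvability for sets without a centre, for a fixed number of unknowns, or for affine operators.
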